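# Moser Couplings: The Price of a Time-independent Flux on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which transport maps a *Moser Flow* (MF) can generate. An MF can reach any smooth positive density, but its particles all travel along one fixed family of non-crossing curves. We ask what this restriction costs when the coupling between the source point and the generated point is prescribed. Our measure of cost is the mean length of the trajectories. We first characterize the maps that MFs generate exactly. We then show that, on a closed manifold of dimension at least two, MFs with exactly the right marginals approximate every coupling, at a cost that depends sharply on the dimension. In dimension three and higher there is no overhead: the least mean length tends to the mean distance between the coupled points. On surfaces, accuracy $\epsilon$ costs $O(1/\epsilon)$ for every coupling, and $\Theta(1/\epsilon)$ for every coupling with a density. Up to logarithms, the same lower bound holds for every smooth area-preserving map of positive entropy, including maps arbitrarily close to the identity.

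## 1 Introduction

A continuous normalizing flow (CNF) produces more than a distribution. It also determines a *coupling*, the joint law of a source point and its image. The coupling is the object of interest in optimal transport, in paired translation and in conditional sampling. Approximation theory for flows has therefore begun to treat the map and the generated density together (Geshkovski and Ruiz-Balet, 2026).

Moser Flow (Rozen et al., 2021) is a CNF that can be trained without an ODE solver, because its mass flux $u$ does not depend on time. Its authors prove that all target densities remain within reach, and remark that the space of flows becomes smaller. The loss of flows looks severe. At all times the velocity is a scalar multiple of $u$, so a particle never leaves the integral curve on which it starts. This raises the question: *which couplings does MF give up, and how far must its particles travel to produce the others?*

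We show that no coupling is lost in the limit. Let $L_\gamma(\epsilon)$ be the least mean trajectory length of an MF that generates the target density exactly and whose coupling is within Wasserstein distance $\epsilon$ of $\gamma$. Writing $d$ for the Riemannian distance, we obtain the following.

| Dimension | Coupling $\gamma$ | $L_\gamma(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| $n\ge3$ | any | tends to $\int d(x,x')\,d\gamma$ |
| $n=2$ | any | $O(1/\epsilon)$ |
| $n=2$ | not singular | $\Theta(1/\epsilon)$ |
| $n=2$ | smooth area-preserving map of positive entropy | $\Omega\big(1/(\epsilon\log^3(1/\epsilon))\big)$ |

The limit in the first row is the least length that any flow, with any time dependence, can achieve. The other rows cover the torus, the sphere and the curved surface on which MF was originally tested.

The upper bounds use streamlines as first-in-first-out queues. The lower bounds turn the flux into a conformal structure, whose meromorphic functions are almost invariant under the generated map.

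## 2 Preliminaries

**Moser Flow.** Let $\mathcal M$ be a smooth, closed, connected, oriented Riemannian manifold of dimension $n\ge2$, with volume $dV$ and diameter $D$. We fix smooth positive probability densities $\nu$ (source) and $\mu$ (target), and identify densities with measures. A *flux* is a smooth vector field $u$ with $\operatorname{div}u=\nu-\mu$. Its MF is the flow $\Phi_t$ of

$$v_t=u/\alpha_t,\qquad \alpha_t=(1-t)\nu+t\mu .$$

It satisfies $(\Phi_t)_*\nu=\alpha_t$ (Moser, 1965; Dacorogna and Moser, 1990). We write $\Phi^u=\Phi_1$.

**Couplings.** A coupling is a probability measure on $\mathcal M\times\mathcal M$ with marginals $\nu$ and $\mu$. A map $T$ with $T_*\nu=\mu$ defines the coupling $\gamma_T=(\mathrm{id},T)_*\nu$, and we put $\gamma_u=\gamma_{\Phi^u}$. Give $\mathcal M\times\mathcal M$ the sum metric. For finite measures on it, set

$$W(\gamma,\gamma')=\sup\Big\{\int\varphi\,d(\gamma-\gamma'):\ \operatorname{Lip}\varphi\le1,\ |\varphi|\le D\Big\}.$$

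On probability measures this is the 1-Wasserstein distance. We have $W(\gamma_u,\gamma_T)\le\int d(\Phi^u,T)\,d\nu$. Conversely, by Lusin's theorem, $W(\gamma_{u_k},\gamma_T)\to0$ implies $\Phi^{u_k}\to T$ in $L^p(\nu)$ for every finite $p$.

**Path length.** Since $\alpha_tv_t=u$, the mean length of a trajectory is

$$\int_0^1\!\!\int|v_t|\,\alpha_t\,dV\,dt=\int|u|\,dV=\|u\|_1 .$$

In the same way, every smooth $f:\mathcal M\to\mathbb R^3$ satisfies

$$\int|f(x)-f(x')|\,d\gamma_u\le\int|df(u)|\,dV. \tag{1}$$

We study

$$L_\gamma(\epsilon)=\inf\{\|u\|_1:\ u\text{ a flux},\ W(\gamma_u,\gamma)\le\epsilon\}.$$

Constants $C,c>0$ depend only on $\mathcal M,\nu,\mu$, and in lower bounds also on $\gamma$.

**Example: a single streamline.** Let $\nu,\mu$ be positive functions on $[0,\ell]$, with primitives $H_\nu,H_\mu$ vanishing at $0$. The solutions of $F'=\nu-\mu$ are $F=F_0+H_\nu-H_\mu$. Along $\dot s=F(s)/\alpha_t(s)$, the quantity

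$$(1-t)H_\nu(s)+tH_\mu(s)-tF_0$$

is constant. It is affine in $t$ and increasing in $s$. Consequently, if $s_0<s_1$ satisfy

$$H_\mu(s_1)=F_0+H_\nu(s_0), \tag{2}$$

then the trajectory from $s_0$ stays in $[s_0,s_1]$ and ends at $s_1$. Mass leaves the streamline in the order in which it entered.

## 3 The flow space of Moser Flow

### 3.1 Maps generated exactly

The velocity of an MF has the form $a_t(x)w(x)$, with $a_t$ a scalar function and $w$ a time-independent field. We show that this is the only restriction.

Let $\Psi_t$ be the flow of any smooth field of this form. Put $\rho_t=(\Psi_t)_*\nu$ and $b_t=\int_0^t\rho_ra_r\,dr$. The continuity equation gives $\rho_t=\nu-\operatorname{div}(b_tw)$.

Fix $x$. Let $\phi_\tau$ be the flow of $w$, and let $J_\tau$ be its Jacobian at $x$. Then $\Psi_t(x)=\phi_{\tau(t)}(x)$, where $\tau'=a_t(\phi_\tau x)$ and $\tau(0)=0$. Define

$$G_t(\tau)=\int_0^\tau\nu(\phi_rx)J_r\,dr-b_t(\phi_\tau x)J_\tau .$$

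We have $\partial_\tau G=\rho_tJ_\tau>0$ and $\partial_tG=-\rho_ta_tJ_\tau$, so $G_t(\tau(t))=0$ for all $t$. Thus $\tau(1)$ is the unique zero of $G_1$, and $\Psi_1$ depends only on $\nu$, $w$ and $b_1$.

Now $u=b_1w$ is a flux from $\nu$ to $\rho_1$. Its MF has velocity $(b_1/\alpha_t)w$, which yields the same $b_1$. Hence $\Phi^u=\Psi_1$, and we have shown:

**Theorem 1.** *A diffeomorphism $\Psi$ is the map of an MF from $\nu$ to $\Psi_*\nu$ if and only if it is the time-one map of a smooth field $a_t(x)w(x)$. In particular, this property does not depend on $\nu$.*

### 3.2 Couplings generated in the limit

Theorem 1 forces an MF to preserve each curve of a fixed family. These curves can nevertheless be arranged to produce any coupling.

**Theorem 2.** *Let $n\ge3$. For every coupling $\gamma$ and every $\epsilon>0$,*

$$\int d(x,x')\,d\gamma-\epsilon\ \le\ L_\gamma(\epsilon)\ \le\ \int d(x,x')\,d\gamma .$$

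The left inequality holds because a trajectory is at least as long as the distance between its endpoints. For the right one, we cut $\mathcal M$ into small beads and thread them on tubes, so that (2) sends each bead into the next. We describe this construction for all $n\ge2$. The proofs are in the supplementary.

**Cells.** A *cell system of accuracy $\delta\in(0,\frac12)$ in $\Omega\subset\mathcal M$* is a finite family of smooth embeddings $q_i:[0,1]^{n-1}\times[0,1]\to\Omega$, in coordinates $(y,s)$, with disjoint images $Q_i$. We require that

$$(\nu+\mu)\Big(\Omega\setminus\bigcup_iQ_i\Big)\le\delta,\qquad \Big|\int_0^1q_i^*\nu(y,s)\,ds-\nu(Q_i)\Big|\le\delta\,\nu(Q_i)\quad\text{for all }i,y,$$

and that the second condition also holds for $\mu$. Here $q_i^*\nu$ is the density of $\nu$ in these coordinates.

Let $\gamma^*$ be a measure on $\mathcal M\times\mathcal M$ whose marginals are at most $\nu$ and $\mu$. Put $p_{ij}=\gamma^*(Q_i\times Q_j)$.

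**Lemma 1.** *For every integer $K\ge2$ there is a finite set of labels $b$, each with a cell $i(b)$ and a share $\theta_b>0$, such that the shares in each cell sum to one. Write $\nu_b=\theta_b\nu(Q_{i(b)})$ and $\mu_b=\theta_b\mu(Q_{i(b)})$. The labels can be partitioned into chains $b_1\to\dots\to b_l$, with $l\le K$, so that:*

1. *every link $b\to b'$ has $\nu_b=\mu_{b'}$;*
2. *the sum of $\nu_b$ over the links from cell $i$ to cell $j$ is $(1-1/K)p_{ij}$.*

**Beads and tubes.** For the labels of cell $i$, choose disjoint closed intervals $I_b\subset(0,1)$ of lengths $(1-\delta)\theta_b$, in any order. The *bead* $b$ is $q_i(I_b\times[0,1]^{n-2}\times[0,1])$.

A *tube* for a chain is a smooth embedding $e:[0,1]^{n-1}\times[0,\ell]\to\Omega$ that runs through the beads of the chain in order, on disjoint closed intervals of $s$. On each such interval, $e$ is $q_i$ composed with a coordinatewise affine map onto the box defining the bead. The curves $s\mapsto e(y,s)$ are its *streamlines*.

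**Lemma 2.** *Suppose that the cells have diameter at most $h$ and that the chains have pairwise disjoint tubes. Suppose that every streamline has length*

- *at most $\lambda_0$ in each bead, before the first bead, and after the last;*
- *at most $\lambda_{ij}$ between linked beads in cells $i$ and $j$.*

*Let $\lambda\ge\max\{1,D,\lambda_0,\lambda_{ij}\}$. If $n=2$, assume also that any two points outside the tubes are joined outside the tubes by a piecewise smooth path of length at most $\lambda$. Put $\kappa=1-\sum p_{ij}+1/K+K\delta$. Then there is a flux $u$ with*

$$W(\gamma_u,\gamma^*)\le2h+C\kappa,\qquad \|u\|_1\le\sum p_{ij}\lambda_{ij}+C(\lambda_0+\kappa\lambda).$$

For $n\ge3$, thin tubes can pass each other while following geodesics, and Theorem 2 follows.

## 4 Couplings over surfaces

On a surface, tubes cannot pass each other. Every coupling can still be approximated, but detours become unavoidable.

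**Theorem 3.** *Let $n=2$.*

*(a) Every coupling satisfies $L_\gamma(\epsilon)\le C/\epsilon$ for $0<\epsilon\le1$, with $C$ independent of $\gamma$.*

*(b) If $\gamma$ is not singular with respect to $V\otimes V$, then $L_\gamma(\epsilon)\ge c/\epsilon$ for all small $\epsilon$.*

Part (a) applies Lemma 2 inside a spiral ribbon, and is proved in the supplementary. Part (b) rests on the next lemma. It says that a short flux leaves some non-constant function almost invariant, and that this function is regular at a scale $\sigma$ of our choice.

**Lemma 3.** *Let $n=2$, and let $u$ be a flux with $W(\gamma_u,\gamma)\le\epsilon$. Let $m$ be a probability measure on $\mathcal M$ without atoms. For $0<\sigma\le1$ put $B=\sqrt{\sigma(\sigma+\|u\|_1)}$. There are smooth maps $f:\mathcal M\to S^2\subset\mathbb R^3$ and $\bar f:\mathcal M\to\mathbb R^3$ with*

$$\int f\,dm=0,\qquad\|f-\bar f\|_1\le CB,\qquad\operatorname{Lip}\bar f\le C/\sigma,$$

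$$\int|\bar f(x)-\bar f(x')|\,d\gamma\le C(B+\epsilon/\sigma).$$

*Proof.* Define a smooth Riemannian metric $g_u$ by its norm on covectors,

$$|\xi|_u^2=\xi(u)^2+\sigma^2|\xi|^2 .$$

Its area element is $dV/A$, where $A=\sigma\sqrt{\sigma^2+|u|^2}$. Note that $\int A\,dV\le CB^2$.

The metric $g_u$ makes $\mathcal M$ a Riemann surface. By Riemann–Roch, it has a non-constant holomorphic map $f$ to $S^2$ of degree at most $\operatorname{genus}(\mathcal M)+1$. The fibers of $f$ are finite, so $f_*m$ has no atoms. Such a measure can be given barycenter $0$ by a Möbius transformation (Hersch, 1970). We may therefore assume that $\int f\,dm=0$.

The Dirichlet energy of a holomorphic map to the unit sphere is $8\pi\deg f$. Cauchy–Schwarz gives

$$\int\sqrt{|df(u)|^2+\sigma^2|df|^2}\;dV\le\Big(\int|df|_u^2\,\frac{dV}{A}\Big)^{1/2}\Big(\int A\,dV\Big)^{1/2}\le CB. \tag{3}$$

Let $\bar f=e^{\sigma^2\Delta}f$, where $\Delta$ is the Laplacian of the original metric. The standard heat kernel bounds give $|\bar f|\le1$, $\operatorname{Lip}\bar f\le C/\sigma$ and $\|\bar f-f\|_1\le C\sigma\|df\|_1$. By (3), the last quantity is at most $CB$.

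By (1), (3) and the boundedness of $\nu$ and $\mu$, the integral of $|\bar f(x)-\bar f(x')|$ against $\gamma_u$ is at most $CB$. The integrand is bounded and $C/\sigma$-Lipschitz. Replacing $\gamma_u$ by $\gamma$ therefore adds at most $C\epsilon/\sigma$. ∎

*Proof of Theorem 3(b).* There is a set $S$ of positive volume with $\gamma\ge c\,1_S\,V\otimes V$. By the Lebesgue density theorem, there are balls $U,U'$ such that $S$ fills at least $3/4$ of $U\times U'$. Apply Lemma 3 with $m$ the normalized volume on $U'$. For every $x$,

$$\int|f(x)-f(x')|\,dm(x')\ge\Big|f(x)-\int f\,dm\Big|=1. \tag{4}$$

The integrand is at most $2$, so the average of $|f(x)-f(x')|1_S$ over $U\times U'$ is at least $1/2$. Hence, for some $c_1>0$ depending only on $\gamma$,

$$c_1\le\int|f(x)-f(x')|\,d\gamma\le C(B+\epsilon/\sigma).$$

Choose $\sigma=2C\epsilon/c_1$. Then $B\ge c_1/(2C)$, and $\|u\|_1=B^2/\sigma-\sigma\ge c/\epsilon$ for small $\epsilon$. ∎

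A coupling with a density is far from every smooth map, so one might suspect that this is the source of the cost. Smooth maps can be almost as expensive.

**Theorem 4.** *Let $n=2$, and let $T$ be a smooth diffeomorphism with $T_*\nu=\mu$. Suppose that $T$ preserves some smooth positive probability density and has positive metric entropy with respect to it. Then, for all small $\epsilon$,*

$$\frac{c}{\epsilon\log^3(1/\epsilon)}\le L_{\gamma_T}(\epsilon)\le\frac C\epsilon .$$

The proof is in the supplementary. It shows that the function of Lemma 3 must be almost constant along the stable and unstable curves of $T$.

## 5 Examples

**Optimal transport.** For $n\ge2$, the infimum of $\int d(x,\Phi^ux)^2\,d\nu$ over all fluxes is the optimal quadratic transport cost. For $n\ge3$, the optimal map is an $L^p$ limit of MF maps whose trajectories exceed geodesic length by a vanishing amount on average.

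**Entropic and independent couplings.** These couplings have densities. Their cost is $\Theta(1/\epsilon)$ on every surface, and at most $D$ in every higher dimension.

**A small CNF that is expensive for MF.** Berger and Turaev (2019) prove that an area-preserving surface diffeomorphism with an elliptic fixed point has $C^\infty$-small area-preserving perturbations of positive metric entropy. Apply this to a slight rotation supported in a disc. We get maps $T$ covered by Theorem 4 that are arbitrarily $C^\infty$-close to the identity. An ordinary CNF generates $T$ exactly, with arbitrarily short trajectories. An MF needs mean length $\epsilon^{-1+o(1)}$ to come within $\epsilon$ of it.

**Neural fluxes.** On a Euclidean submanifold, every smooth flux is a $C^1$ limit of the projected MLP fields of Rozen et al. (2021); see the proof of their Theorem 3, which uses Hornik et al. (1990). Under $C^1$ convergence, the model density $\bar\mu=\nu-\operatorname{div}u$ and the generated map converge uniformly. Our upper bounds thus hold for that architecture, up to arbitrarily small errors in the density, the coupling and the length. The lower bounds hold for every architecture. About the generated density, their proofs use only that it is positive and has a fixed upper bound.

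## 6 Related Work

Earlier work on generating a prescribed map divides into *time-dependent* and *autonomous* constructions. In the first class, Brenier and Gangbo (2003) approximate maps by diffeomorphisms in $L^p$. Shnirelman (1994) approximates generalized incompressible flows, together with their action, in dimension at least three. Geshkovski and Ruiz-Balet (2026) approximate a diffeomorphism and its pushforward density simultaneously, using many switches in time. Theorem 2 needs no change in the direction of the field, and gives the density exactly and the length optimally.

In the second class, De Nitti and Fernández-Real (2024) realize monotone and Sudakov transport maps by autonomous fields, which need not be continuous. Liu et al. (2026) interpolate any finite data set by threading it on closed orbits, an idea related to our chains. They also prove obstructions to uniform approximation, as do Rouhvarzi and Kratsios (2025). Young (1977) showed that flows on surfaces have zero entropy. Theorem 4 is a quantitative obstruction of this kind that survives approximation in the mean. For $\mu=\nu$, it applies to all smooth steady incompressible flows.

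Santambrogio (2014) identifies $|u|$ as the traffic intensity of the Dacorogna–Moser flow. He uses this to relate Beckmann's problem of minimizing $\|u\|_1$ to optimal transport. Theorem 2 determines the value of that problem when the coupling is prescribed too, and Theorem 3 shows that the answer fails on surfaces. We know of no earlier result on this constrained problem.

Several of our tools are borrowed. Lemma 1 is a finite form of Rokhlin's tower construction. Routing along a common spine is in the spirit of Pach and Wenger (2001). The discrete analogue of Theorem 3 is that joining $k$ pairs of points in a square by non-crossing wires can require total length of order $k^{3/2}$; see Chan et al. (2013) and the references there. Such bounds go back to the separator method of Leighton (1984). Balanced conformal maps are due to Hersch (1970) and Yang and Yau (1980), and Spielman and Teng (2007) use the idea to find separators. What is new in Lemma 3 is the conformal structure built from the flux.

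## 7 Discussion and limitations

A time-independent flux restricts which maps are generated exactly, but it excludes no coupling in the limit. In terms of path length, the restriction is free from dimension three on. On surfaces its worst-case price is of order $1/\epsilon$.

Three questions remain open. First, the bounds in Theorem 4 differ by a factor $\log^3(1/\epsilon)$. Second, we do not know whether smooth optimal transport maps on surfaces always have bounded cost. Third, our tubes are thin and carry mass at high speed, so the upper bounds do not control kinetic energy or network size. All our results concern representation, and say nothing about which flux training selects.

# Supplementary Material

## A Proof of Lemma 2

We first record how to remove a small error in the divergence.

**Lemma 4.** *Let $O\subset\mathcal M$ be open, let $x_0\in O$, and let $\rho\in C_c^\infty(O)$ have zero integral. For each $x\in O$, fix a piecewise smooth path in $\mathcal M$ from $x$ to $x_0$ of length at most $\lambda$. There is a finite union $\Gamma$ of these paths with the following property. For every open $U\supset\Gamma$, some smooth field $w$ supported in $O\cup U$ satisfies*

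$$\operatorname{div}w=\rho,\qquad\|w\|_1\le(\lambda+1)\|\rho\|_1 .$$

*Proof.* We use two facts.

First, let $f$ be smooth, with zero integral and compact support in a small normal coordinate ball of radius $r$. Then $f$ is the divergence of a smooth field supported in that ball, of $L^1$ norm at most $Cr\|f\|_1$. This is given by the formula of Bogovskii (1979), which superposes straight segments from $f$ to a fixed bump.

Second, suppose that an isotopy with velocity $z_t$ carries a smooth probability density $\beta_0$ through densities $\beta_t$. Then $\int_0^1\beta_tz_t\,dt$ has divergence $\beta_0-\beta_1$, and its $L^1$ norm is at most the mean distance travelled.

Use a nonnegative partition of unity to write $\rho=\sum\rho_j$, with each $\rho_j$ supported in a ball in $O$ of radius at most $r$ and center $x_j$. Then $\sum\|\rho_j\|_1=\|\rho\|_1$. Let $\Gamma$ be the union of the paths from the $x_j$.

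Given $U$, use the first fact to replace $\rho_j$ by $\int\rho_j$ times a very concentrated bump at $x_j$. Use the second to drag this bump, inside $U$ and along a smoothing of its path, into a ball in $O$ of radius at most $r$ about $x_0$. Its points travel at most $\lambda+1/2$. The resulting sum has zero integral, and the first fact removes it. The total norm is at most $(\lambda+1/2+Cr)\|\rho\|_1$, which suffices for small $r$. ∎

*Proof of Lemma 2.*

**The field in a tube.** Consider a tube $e$ whose beads have masses $\nu_k,\mu_k$, for $k=1,\dots,l$. On the streamline $y$, let $H_\nu,H_\mu$ be the primitives in $s$ of $e^*\nu,e^*\mu$ that vanish at $0$. Let $J$ be the density of $dV$ in tube coordinates. Define

$$F=\mu_1+H_\nu-H_\mu,\qquad u_1=\frac FJ\,\partial_se .$$

Then $\operatorname{div}u_1=\nu-\mu$ in the tube, and $\int|u_1|\,dV=\iint|F|\,|\partial_se|\,dy\,ds$. On each streamline, $u_1/\alpha_t$ is the one-dimensional field of Section 2, with $F_0=\mu_1$.

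Define the error of a streamline by

$$E(y)=\sum_k\Big(\Big|\int_{\text{bead }k}e^*\nu\,ds-\nu_k\Big|+\Big|\int_{\text{bead }k}e^*\mu\,ds-\mu_k\Big|\Big)+\int_{\text{rest}}(e^*\nu+e^*\mu)\,ds .$$

The integrals over bead $k$ lie in $[1-2\delta,1]\nu_k$ and $[1-2\delta,1]\mu_k$ respectively. In particular, the part of $\Omega$ outside all beads has $(\nu+\mu)$-mass at most $5\delta$. As the tubes are disjoint,

$$\sum_{\text{tubes}}\int E\,dy\le9\delta. \tag{5}$$

Because $\nu_k=\mu_{k+1}$, the sums defining $F$ telescope. Up to the error $E(y)$, the value $|F|$ is at most $\mu_1$ before the first bead, $\nu_k+\mu_k$ in bead $k$, and $\nu_k$ in the stretch following bead $k$. A streamline has total length at most $(2K+1)\lambda$. Therefore

$$\int_{\text{tubes}}|u_1|\,dV\le\sum p_{ij}\lambda_{ij}+4\lambda_0+CK\delta\lambda. \tag{6}$$

**Where the particles go.** Put $S_k=\nu_1+\dots+\nu_k$, and let $k<l$. Suppose that

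$$S_{k-1}+E(y)<H_\nu(s_0)<S_k-E(y).$$

Then $s_0$ lies in bead $k$. Moreover $\mu_1+S_{k-1}=\mu_1+\dots+\mu_k$ and $\mu_1+S_k=\mu_1+\dots+\mu_{k+1}$. Hence (2) has a solution $s_1$ in bead $k+1$.

These points $s_0$ have mass at least $\nu_k-2E(y)$ for the measure $e^*\nu\,ds$. By (5), every link $b\to b'$ thus carries mass $\nu_b$ from bead $b$ to bead $b'$, up to a total loss over all links of $18K\delta$.

**Cutting off.** Extend each $e$ to a slightly larger box, keeping the images disjoint, and extend $u_1$ by the same formula. Multiply it by $\chi(y)\chi'(s)$, where the cutoffs $\chi,\chi'$ equal one near the original box and $\chi'$ is monotone at each end. This gives a smooth field on $\mathcal M$, still denoted by $u_1$.

The function $\rho=\nu-\mu-\operatorname{div}u_1$ has zero integral and vanishes near the tubes. The cutoff $\chi$ is not differentiated in the divergence, because $u_1$ is tangent to the streamlines. As the cutoffs become sharp, the added $L^1$ norm of $u_1$ tends to zero, and

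$$\limsup\|\rho\|_1\le(\nu+\mu)(\mathcal M\setminus\text{tubes})+\sum_{\text{tubes}}\int\big(|F(y,0)|+|F(y,\ell)|\big)\,dy .$$

The first term is at most $2(1-\sum p_{ij})+4\delta$. In the second, $F(y,0)=\mu_1$ and $|F(y,\ell)|\le\nu_l+E(y)$. By Lemma 1, the sum of the $\mu_1$ over all chains is at most $1-(1-1/K)\sum p_{ij}$, and so is the sum of the $\nu_l$. We can thus fix the cutoffs so that $\|\rho\|_1\le C\kappa$ and $\int_{\mathcal M\setminus\text{tubes}}|u_1|\,dV\le\kappa$.

**Making the divergence exact.** Apply Lemma 4 with $O$ the complement of the tubes, and put $u=u_1+w$. This is a flux, and (6) gives the stated bound on $\|u\|_1$.

If $n=2$, take the paths and $U$ inside $O$. Then $u=u_1$ on all tubes.

If $n\ge3$, take the paths to be minimizing geodesics. The parameters $y$ of the streamlines that meet $\Gamma$ form a compact subset of $\mathbb R^{n-1}$ of finite length, and hence of measure zero. For a small enough $U$, the streamlines that meet $U$ have total $\nu$-mass at most $\delta$. On all other streamlines, $u=u_1$.

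In both cases the trajectories found above, apart from mass $\delta$, are trajectories of the MF of $u$. By Lemma 1,

$$\sum_{i,j}\min\{\gamma_u(Q_i\times Q_j),\,p_{ij}\}\ge(1-1/K)\sum p_{ij}-19K\delta\ge1-C\kappa .$$

This much of $\gamma_u$ can be matched with $\gamma^*$ inside sets of diameter at most $2h$. The remainder of each measure has mass at most $C\kappa$. Hence $W(\gamma_u,\gamma^*)\le2h+C\kappa$. ∎

## B Other proofs

### Proof of Lemma 1

For each cell $i$, take $K$ disjoint intervals $J_{i,1},\dots,J_{i,K}$ of length $1/K$. For $k<K$ and $p_{ij}>0$, choose open intervals

$$A_{ijk}\subset J_{i,k}\ \text{ of length }\frac{p_{ij}}{K\nu(Q_i)},\qquad A'_{ijk}\subset J_{j,k+1}\ \text{ of length }\frac{p_{ij}}{K\mu(Q_j)} .$$

The bounds on the marginals of $\gamma^*$ allow the $A_{ijk}$ to be pairwise disjoint, and likewise the $A'_{ijk}$. Let $S$ map each $A_{ijk}$ affinely onto $A'_{ijk}$. This partial injection raises $k$ by one, so its orbits have at most $K$ points.

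Remove the full orbits of the endpoints of all these intervals. Finitely many open intervals remain. They are the labels, and their lengths are the shares. Each label lies in the domain of $S$ or is disjoint from it, and in the first case $S$ maps it onto a label. The maximal orbits are the chains.

The slope of $S$ on $A_{ijk}$ is $\nu(Q_i)/\mu(Q_j)$, which gives property 1. Summing over $k<K$ gives property 2. ∎

### Proof of Theorem 2

Fix a small $\eta>0$, and put $K=\lceil1/\eta\rceil$ and $\delta=\eta^2$. Choose a finite $\eta$-net in $\mathcal M$. Let $\Gamma_0$ be the union of one minimizing geodesic for each pair of net points. It is a closed set of volume zero.

Using fine grids in small normal charts, choose disjoint closed coordinate cubes $Q_i^+\subset\mathcal M\setminus\Gamma_0$ of diameter at most $\eta$, in 2-bi-Lipschitz charts. Choose them so that slightly smaller concentric cubes $Q_i$ form a cell system of accuracy $\delta$ in $\Omega=\mathcal M$. Take $\gamma^*=\gamma$, so that $\sum p_{ij}\ge1-\delta$. Apply Lemma 1 and place the beads in any order.

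**Core arcs.** Extend the central axis of each bead to a straight segment crossing $Q_i^+$. For a link from cell $i$ to cell $j$, join the end of the first segment to the start of the second in three legs: go to a nearest net point, follow $\Gamma_0$, and go from a net point to the endpoint.

The first and last legs have length at most $\eta$, but may enter cubes. Whenever a leg enters a cube $Q_k^+$, replace the part between its first entry and its last exit by a path on $\partial Q_k^+$. The new part is at most $C$ times longer, and the replaced parts are disjoint. The whole path has length at most $d(Q_i,Q_j)+C\eta$.

Push these paths slightly off the cubes, smooth them, and put them in general position. Since $n\ge3$, the chains become pairwise disjoint embedded arcs that meet the cubes $Q_i^+$ only in the straight segments.

**Tubes.** Along each arc choose tubular coordinates $X(\xi,s)$, with $\xi\in\mathbb R^{n-1}$. Over each straight segment, let them extend an orientation-preserving affine parametrization of the bead, centered on its axis. This is possible because oriented normal frames can be interpolated along an interval. Put

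$$e(y,s)=X\big(\omega(s)(y-y_c),s\big),$$

where $y_c$ is the center of $[0,1]^{n-1}$. The smooth function $\omega$ equals $1$ on the beads. It decreases monotonically to a constant $\omega_0>0$ before the arc leaves $Q_i^+$, and equals $\omega_0$ elsewhere.

The wide parts lie in disjoint slabs inside the cubes, and the other parts converge to the arcs as $\omega_0\to0$. For small $\omega_0$ we therefore obtain disjoint tubes, with $\lambda_0=C\eta$, $\lambda_{ij}=d(Q_i,Q_j)+C\eta$ and $\lambda=C$.

Here $\kappa\le C\eta$ and $\sum p_{ij}\,d(Q_i,Q_j)\le\int d\,d\gamma$. Lemma 2 gives a flux with

$$W(\gamma_u,\gamma)\le C\eta,\qquad\|u\|_1\le\int d(x,x')\,d\gamma+C\eta .$$

Let $\eta\to0$. ∎

### Proof of Theorem 3(a)

It suffices to find, for every integer $N\ge10$, a flux with $W(\gamma_u,\gamma)\le C/N$ and $\|u\|_1\le CN$.

**A ribbon.** There is a smooth map $\psi$ from the closed unit disc to $\mathcal M$ that embeds the open disc onto a set of full volume. For the sphere, use the exponential map of a round metric.

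For positive genus, take a Dirichlet polygon of a flat or hyperbolic metric. It is a compact convex Euclidean polygon, if we use the Klein model in the hyperbolic case. Parametrize its boundary by a smooth homeomorphism from the circle, flat at the corners. The harmonic extension is smooth up to the boundary. By the Radó–Kneser–Choquet theorem, it is a diffeomorphism between the interiors (Duren, 2004). Compose it with the covering map.

For $(s,y)\in[0,1]^2$, define

$$R(s,y)=\psi(re^{2\pi i\vartheta}),\qquad\vartheta=1+(N-3)s,\qquad r=\frac{\vartheta+(1-1/N)y}{N}.$$

This is an embedding, with $|\partial_sR|\le CN$ and $|\partial_yR|\le C/N$. Its image $\Omega$ misses $(\nu+\mu)$-mass at most $C/N$. The spiral has Jacobian $c_Nr$ with $c_N\le2\pi$, and $\psi^*\nu,\psi^*\mu$ are smooth on the closed disc. Hence $|\partial_yR^*\nu|+|\partial_yR^*\mu|\le C/N$.

**A horizontal coupling.** Let $\hat\nu(s),\hat\mu(s)$ be the averages in $y$ of $R^*\nu,R^*\mu$. They differ from these densities by at most $C/N$.

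Restrict $\gamma$ to $\Omega\times\Omega$, and replace the $y$-coordinates of both points by one common uniform variable $y$. This moves each point by at most $C/N$. In ribbon coordinates, the new marginals are at most $\hat\nu$ and $\hat\mu$. Multiply the new measure by

$$\min\{1,R^*\nu(s,y)/\hat\nu(s)\}\cdot\min\{1,R^*\mu(s',y)/\hat\mu(s')\},$$

which removes mass at most $C/N$. The result $\gamma^*$ has marginals at most $\nu,\mu$ and mass at least $1-C/N$. It satisfies $W(\gamma^*,\gamma)\le C/N$, and it couples only points with equal $y$.

**Cells.** Put $K=N$ and $\delta=N^{-2}$. Divide $[\tau,1-\tau]\times[0,1]$ into a $G\times G$ grid with $1/G<\tau$, and shrink each rectangle slightly. For small $\tau$ and large $G$, this gives a cell system of accuracy $\delta$ in $\Omega$, with diameters at most $1/N$. We have $\sum p_{ij}\ge1-C/N$, and $p_{ij}=0$ unless the two cells are in the same row. So every chain of Lemma 1 lies in one row.

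**Tubes.** In a given row, number the beads $1,\dots,P$ so that each chain is consecutive. In each cell, stack the beads upwards in increasing order. We claim that there are smooth functions

$$g_1^-<g_1^+<g_2^-<\dots<g_P^+$$

from $[\tau,1-\tau]$ to the open $y$-range of the row, with three properties:

- over the cell of bead $b$, the interval $[g_b^-,g_b^+]$ is the $y$-range of that bead;
- near both ends, the functions are constant and equally spaced;
- each function has total variation at most $2$.

Indeed, over each cell the prescribed values extend to an increasing vector, because of the stacking order. Increasing vectors form a convex set, so we can interpolate monotonically across the $G+1$ gaps. Each gap contributes variation at most $1/G$.

Call the region between $g_b^-$ and $g_b^+$ *lane* $b$. Its streamlines are the graphs of the convex combinations of these two functions. Traverse odd lanes to the right and even lanes to the left.

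For each link $b\to b+1$, join the two lanes by a U-turn, in the right margin if $b$ is odd and in the left margin if $b$ is even. Form it from the outer parallel curves of a smooth convex curve joining the facing edges of the lanes, with flat contact at both ends. The U-turns fit in the margins and are pairwise disjoint.

We obtain disjoint tubes in the interior of the square. In the coordinates $(s,y)$, all the streamline pieces listed in Lemma 2 have bounded length. Their lengths in $\mathcal M$ are thus at most $CN$.

**The complement.** A gap between neighboring lanes is closed by a U-turn at one end at most. From a point in a gap, follow a convex combination of the two bounding graphs to an open end, and continue horizontally to the boundary of the square. A point enclosed by a U-turn first moves horizontally into its gap. Any other point of a margin outside the tubes moves horizontally outwards. Points above or below all lanes move vertically outwards.

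A point outside $\Omega$ reaches $\partial\Omega$ by a shortest geodesic. Finally, $\partial\Omega$ avoids the tubes and has length at most $CN$. So any two points outside the tubes are joined outside the tubes by a path of length at most $CN$.

Lemma 2 now applies, with all lengths at most $CN$ and $\kappa\le C/N$, and gives the required flux. ∎

### Proof of Theorem 4

The upper bound is Theorem 3(a). Let $\rho$ be the invariant density. By Ruelle's inequality, $T$ has a positive Lyapunov exponent on a set of positive volume. The two exponents sum to zero almost everywhere, since $\rho$ is smooth and invariant.

We use the following consequences of Pesin's stable manifold and absolute continuity theorems (Barreira and Pesin, 2007, Chapters 7 and 8). There are a compact set $\Lambda$ of positive volume, constants $C,\chi>0$, and continuous families of local stable and unstable curves $W^s(x),W^u(x)$ for $x\in\Lambda$, such that:

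1. For $x,x'\in\Lambda$, the curves $W^s(x)$ and $W^u(x')$ meet transversally in a single point $z=z(x,x')$. For all $k\ge0$,
$$d(T^kx,T^kz)+d(T^{-k}x',T^{-k}z)\le Ce^{-\chi k}.$$
2. A set of zero volume meets $W^u(x')$ in a set of zero length, for almost every $x'\in\Lambda$.
3. If $Z\subset W^u(x')$ has zero length, then $\{x\in\Lambda:z(x,x')\in Z\}$ has zero volume.

Let $m$ be the normalized volume on $\Lambda$. By properties 2 and 3 and Fubini's theorem, the law of $z$ under $m\otimes m$ is absolutely continuous. So there is a set $S\subset\Lambda\times\Lambda$ with $(m\otimes m)(S)\ge3/4$ on which the laws of $x$, $x'$ and $z$ all have bounded densities.

Let $u$ be a flux with $W(\gamma_u,\gamma_T)\le\epsilon$, and take $f,\bar f$ from Lemma 3. The densities $\rho$ and $\nu$ are comparable, and $\rho$ is invariant. Telescoping therefore gives, for $k\ge1$,

$$\|f-\bar f\circ T^{\pm k}\|_{L^1(\rho)}\le\|f-\bar f\|_{L^1(\rho)}+k\|\bar f-\bar f\circ T\|_{L^1(\rho)}\le Ck(B+\epsilon/\sigma). \tag{7}$$

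By (4) and $|f|=1$,

$$\tfrac12\le\int_S\big(|f(x)-f(z)|+|f(z)-f(x')|\big)\,d(m\otimes m).$$

Bound the first term of the integrand by

$$|f(x)-\bar f(T^kx)|+|\bar f(T^kx)-\bar f(T^kz)|+|\bar f(T^kz)-f(z)|,$$

and the second in the same way using $T^{-k}$. The outer terms are controlled by (7) and the choice of $S$. The middle terms are controlled by property 1 and $\operatorname{Lip}\bar f\le C/\sigma$. Hence, for a constant $C_1$ independent of $u,k,\sigma,\epsilon$,

$$\tfrac12\le C_1k(B+\epsilon/\sigma)+C_1e^{-\chi k}/\sigma .$$

Choose $k=\lceil2\chi^{-1}\log(1/\epsilon)\rceil$ and $\sigma=8C_1k\epsilon$, which is at most $1$ for small $\epsilon$. Each of the two terms containing $1/\sigma$ is then at most $1/8$, so $B\ge1/(4C_1k)$. Finally,

$$\|u\|_1=\frac{B^2}{\sigma}-\sigma\ge\frac{1}{128\,C_1^3k^3\epsilon}-1\ge\frac{c}{\epsilon\log^3(1/\epsilon)}$$

for all small $\epsilon$. ∎
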